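\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathfrak{E}}
\newcommand{\cF}{\mathfrak{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\title{\large\bf ON EVENTUAL MONOTONICITY OF LOGARITHMIC ENERGY\\
FOR COMPLEX I.I.D.\ MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

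\begin{document}
\maketitle

\begin{abstract}
We prove that the quadratically penalised logarithmic energy of the mean
spectral distribution of a normalised $n\times n$ matrix with i.i.d.\ entries is
strictly decreasing and strictly convex in $n$ beyond a threshold. The entry law
is centred, has unit variance and all moments, is not supported on a line, and
gives mass $O(\log^{-\gamma}(1/\varepsilon))$ to disks of radius $\varepsilon$,
for some $\gamma>1$. For these laws, the circular-law monotonicity proposed by
Chafa\"i, Dadoun, and Youssef, which Assiotis disproved in small dimension,
therefore fails at most finitely often. We deduce this from a complete expansion
of the energy in powers of $n^{-1/2}$, which begins with the universal terms
$\frac34+\frac1{3\sqrt\pi}n^{-3/2}$. The threshold cannot be chosen
independently of the entry law.
\end{abstract}

\section{Introduction}

\subsection{Background}

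Some limit theorems come with a Lyapunov functional. Entropy increases along the
classical central limit theorem \cite{ABBN}, free entropy increases along the
free one \cite{Shl}, and in each case the limit is the extremiser. The circular
law is an extremiser too, since it minimises a logarithmic energy with quadratic
penalty. Chafa\"i, Dadoun, and Youssef \cite[Question~1.2]{CDY} asked whether
this energy decreases with the dimension along the mean spectral distributions
of matrices with i.i.d.\ entries. For the complex Ginibre ensemble they computed
it exactly and found it to be decreasing and convex.

Assiotis \cite{Assiotis} showed that the answer is negative in general: for
certain Gaussian-regularised Bernoulli entries, the energy goes up from
dimension two to dimension three. He asked whether monotonicity is restored
beyond a dimension threshold. We prove that it is, for a broad class of complex
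entry laws which contains his examples.

The difficulty is one of precision. The increments whose sign is at stake have
size $n^{-5/2}$, and the energy is sensitive to the mean spectral distribution at
every scale. The local circular law \cite{BYY,AEK18,AEK21}, the universality
theorems \cite{TV15,CESedge}, and the $1/n$ correction for fixed test functions
\cite{CESclt} do not resolve such increments. We shall expand the mean
logarithmic potential to all orders, uniformly across the bulk, the edge, and the
exterior of the spectrum.

To fix notation, let $\nu$ be a probability measure on $\C$ with finite second
moment, and put
\[
 \cE(\nu)\defeq\iint\log\frac1{|z-\zeta|}\,\nu(\dd z)\nu(\dd\zeta),
 \qquad
 \cF(\nu)\defeq\int|z|^2\,\nu(\dd z)+\cE(\nu).
\]
The minimiser of $\cF$ is the uniform law $\omega$ on the unit disk, and
$\cF(\omega)=3/4$. Let $\mathbf M_n$ be an $n\times n$ matrix of independent
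copies of a complex random variable $\mathsf X$ with law $\alpha$, and let
$\nu_n$ be the expected empirical spectral distribution of $\mathbf M_n/\sqrt n$.
Its potential is
\[
 V_n^\alpha(z)\defeq\int\log|z-\zeta|^2\,\nu_n(\dd\zeta)
 =\frac1n\E\log\bigl|\det(\mathbf M_n/\sqrt n-z)\bigr|^2 .
\]
We always write $r=|z|^2$. The potential $V_\omega$ of $\omega$ equals $r-1$ for
$r\leq1$ and $\log r$ for $r\geq1$. The letters $\mathsf N$ and $\mathsf G$
denote standard real and complex Gaussian variables, and $\mathbf G$ is a matrix
of independent copies of $\mathsf G$.

\subsection{Main results}

We make two assumptions on the entry law.
\begin{itemize}
\item[(A)] All moments of $\mathsf X$ are finite, $\E\mathsf X=0$,
$\E|\mathsf X|^2=1$, and $|\E\mathsf X^2|<1$.
\item[(B)] There are $\gamma>1$ and $C<\infty$ such that, for
$0<\varepsilon<1/2$,
\[
 \sup_{a\in\C}\Prob(|\mathsf X-a|\leq\varepsilon)
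 \leq C\bigl(\log(1/\varepsilon)\bigr)^{-\gamma}.
\]
\end{itemize}
The last condition in (A) says that $\alpha$ is not supported on a line.
Condition (B) holds for every law with a bounded density, and also for singular
laws such as the uniform law on the unit circle.

Our first result is eventual monotonicity, in a quantitative form.

\begin{thm}\label{ThmEnergy}
Assume {\rm(A)} and {\rm(B)}. Then $\cF(\nu_n)$ is finite for all $n\geq1$, and
there are real numbers $c_4,c_5,\ldots$, depending on $\alpha$, such that for
every $J\geq4$,
\[
 \cF(\nu_n)=\frac34+\frac1{3\sqrt\pi}\,n^{-3/2}
 +\sum_{j=4}^{J-1}c_jn^{-j/2}+O(n^{-J/2}).
\]
In particular,
\[
 \cF(\nu_{n+1})-\cF(\nu_n)=-\frac1{2\sqrt\pi}\,n^{-5/2}+O(n^{-3}).
\]
For each $k\geq1$, the $k$th forward difference of $\cF(\nu_n)$ is nonzero with
sign $(-1)^k$ for all large $n$. Thus the sequence is eventually strictly
decreasing and strictly convex.
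\end{thm}

The second result is the expansion of the potential on which
Theorem~\ref{ThmEnergy} rests. By a \emph{profile} we mean a pair $f=(a,b)$ with
the following properties. The function $a(z)$, $|z|\leq5$, is smooth up to the
boundary on either side of the unit circle. The function $b(\varphi,x)$, on
$(\R/2\pi\mathbb Z)\times\R$, is smooth up to the boundary on either side of
$x=0$, and decays with all its derivatives faster than any power of $|x|$.
Finally, the jumps of $a$ and $b$ cancel, so that
\[
 f[n](z)\defeq a(z)+b\bigl(\arg z,\sqrt n\,(r-1)\bigr)
\]
extends continuously across the circle. In $|z|\leq1/2$ the second term is
smaller than every power of $1/n$, and we tacitly cut it off smoothly near the
origin.

\begin{thm}\label{ThmPotential}
Assume {\rm(A)} and {\rm(B)}. There are profiles $f_j=(a_j,b_j)$, $j\geq2$, such
that for every $J\geq2$, uniformly in $|z|\leq5$,
\[
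 V_n^\alpha=V_\omega+\sum_{j=2}^{J-1}n^{-j/2}f_j[n]+O(n^{-J/2}).
\]
The first boundary term does not depend on $\alpha$:
\begin{equation}\label{EqB2}
 b_2(\varphi,x)=\tfrac12\sgn(x)\,\E\bigl[(\mathsf N-|x|)_+^2\bigr].
\end{equation}
\end{thm}

Profiles in such an expansion are unique. Indeed, fixing $z$ off the circle
determines the $a_j$, and then fixing $(\varphi,x)$ determines the $b_j$.

The last statement shows that the threshold must depend on the law, and that (B)
is necessary up to the value of $\gamma$. It follows directly from the
clustering argument of \cite{Assiotis}.

\begin{prop}\label{PropSharp}
{\rm(i)} For every $N\geq3$, some law satisfying {\rm(A)} and {\rm(B)} has
$\cF(\nu_2)<\cF(\nu_3)<\cdots<\cF(\nu_N)$.

{\rm(ii)} If {\rm(A)} holds and $\cF(\nu_n)<\infty$ for some $n$, then the bound
in {\rm(B)} holds with some $\gamma>0$.
\end{prop}

We do not treat laws supported on a line, in particular real entries, or laws
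with only finitely many moments.

The proof starts from an exact formula. If $\lambda_1,\ldots,\lambda_n$ are the
eigenvalues of $\mathbf B\mathbf B^*$ for a deterministic $n\times n$ matrix
$\mathbf B$, and $\mathsf E_1,\ldots,\mathsf E_n$ are independent standard
exponential variables, then for $s>0$,
\begin{equation}\label{EqVariational}
 \E\log\bigl|\det(\mathbf B+\sqrt s\,\mathbf G)\bigr|^2
 =\E\sup_{u>0}\Bigl\{\sum_{i=1}^n\mathsf E_i\log(\lambda_i+u)-\frac us\Bigr\}.
\end{equation}
Replacing each $\mathsf E_i$ by its mean gives the known large-$n$ potential of
the deformed Ginibre ensemble; see \cite{BC,Zhong}. Other finite-$n$
representations for this ensemble appear in \cite{GG,Fyodorov}. When the entries
have a Gaussian component, \eqref{EqVariational} reduces our problem to a
one-dimensional Edgeworth expansion. The spectral edge is where the constraint
$u>0$ becomes active. The coefficients involve linear statistics of singular
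values, which we expand by the polynomial method of Chen, Garza-Vargas, Tropp,
and van Handel \cite{CGTV}.

To remove the Gaussian component we match moments, as in \cite{ERSTVY,TV15}, but
with an error smaller than any prescribed power of $n$. As in \cite{NV}, we use
the linearity of the determinant in each row. Given all but a few rows, the
problem becomes a local limit theorem in bounded dimension. This limit theorem
holds because the kernel of the given rows is delocalised and has no arithmetic
structure. We prove the latter fact by a variant of the net argument of Rudelson
and Vershynin \cite{RV}. Some laws, such as the uniform law on a circle, share
their first four moments with no law having a Gaussian component. We reach them
by extrapolating along a segment of laws.

\section{Preliminary bounds}\label{SectionPreliminaries}

A quantity is \emph{negligible} if it is $O(n^{-D})$ for every $D$. An event
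holds \emph{with overwhelming probability} (w.o.p.) if its complement has
negligible probability. Matrix norms are operator norms.

We quote five facts. In the first four, $\mathbf A$ has i.i.d.\ centred entries
of variance $\theta/n$, where $1/2\leq\theta\leq1$, and $|z|\leq5$. The estimates
are uniform in $z$, and in the entry law as long as each moment of
$\sqrt n\,\mathbf A_{11}$ stays bounded. They need neither a density nor a
condition on $\E\mathbf A_{11}^2$.

\begin{itemize}
\item[(F1)] \cite{Bai,BYY} The spectral distribution of
$(\mathbf A-z)(\mathbf A-z)^*$ converges to a law $\varsigma$ depending only on
$r$ and $\theta$. For $u>-\min\supp\varsigma$, the function
$g(u)=\int(\lambda+u)^{-1}\varsigma(\dd\lambda)$ satisfies
\begin{equation}\label{EqCubic}
 u=\frac{1-(r-\theta)g}{g(1+\theta g)^2}.
\end{equation}
If $r>\theta$, then $\min\supp\varsigma\geq c(r-\theta)^3$.

\item[(F2)] \cite[Theorem~4.7]{AEKN} There is a universal $\delta_0>0$ such that,
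w.o.p., all singular values of $\mathbf A-z$ are within $n^{-\delta_0}$ of
$\{\sqrt\lambda:\lambda\in\supp\varsigma\}$. In particular,
$\|\mathbf A\|\leq3$ w.o.p.

\item[(F3)] \cite[Remark~2.2]{AEK21} For every $\varepsilon>0$, the spectral
radius of $\mathbf A$ is at most $\sqrt\theta+n^{-1/2+\varepsilon}$ w.o.p.

\item[(F4)] \cite[Theorem~5.2]{AEK18}, \cite[Lemma~3.3 and Theorem~5.2]{AEK21}
Let $\theta=1$, $r\leq1+c$ for a small constant $c$, and $0<\eta\leq1$. Then
$\rho=\eta g(\eta^2)$ is comparable to $(1-r)^{1/2}+\eta^{1/3}$ if $r\leq1$, and
to $\eta/(r-1+\eta^{2/3})$ if $r\geq1$. Put
\[
 \mathbf H=\begin{pmatrix}0&\mathbf A-z\\(\mathbf A-z)^*&0\end{pmatrix},
 \qquad \mathbf R=(\mathbf H-\ii\eta)^{-1}.
\]
If $\varepsilon,\varepsilon'>0$ and $n\eta\rho\geq n^\varepsilon$, then w.o.p.\
$\mathbf R$ is entrywise within $n^{\varepsilon'}\sqrt{\rho/(n\eta)}$ of a matrix
whose four blocks are bounded multiples of the identity. The two diagonal blocks
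are $\ii\rho\mathbf I$.

\item[(F5)] \cite[Theorem~2.1]{TV08} For a fixed entry law with finite nonzero
variance and every $D$, there is $D'$ such that the least singular value of
$\mathbf M_n-\sqrt n\,z$ exceeds $n^{-D'}$ with probability $1-O(n^{-D})$,
uniformly in $|z|\leq5$.
\end{itemize}

The following lemma will allow us to discard rare events from expectations of
log-determinants.

\begin{lem}\label{LemPivot}
Let $\mathbf Z$ be a $k\times k$ matrix with independent entries, and let
$p\geq1$. If $\|\log^+(1/|\mathbf Z_{ii}-a|)\|_{L^p}\leq L$ for all $i$ and all
$a\in\C$, then $\|\log^+(1/|\det\mathbf Z|)\|_{L^p}\leq kL$.
\end{lem}

\begin{proof}
By induction and the Schur complement formula, the leading principal minors are
almost surely nonzero and satisfy $d_i=d_{i-1}(\mathbf Z_{ii}-\mathsf a_i)$, with
$\mathsf a_i$ independent of $\mathbf Z_{ii}$. Apply Minkowski's inequality.
\end{proof}

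Under (B), the lemma applies to $\mathbf M_n-\sqrt n\,z$ with $1\leq p<\gamma$
and $L$ independent of $n,z$. For entries with an independent summand
$\sigma\mathsf G$, $0<\sigma\leq1$, it applies with any $p$ and
$L=C_p\log(2/\sigma)$. In the other direction we always have
$\log^+|\det\mathbf Z|\leq k\log^+\|\mathbf Z\|$. Schur's inequality gives
$\int|z|^2\dd\nu_n\leq1$. Hence, under (A) and (B), the lemma and Jensen's
inequality yield
\begin{equation}\label{EqCrude}
 -C-\log n\leq V_n^\alpha(z)\leq\log(2+2r),\qquad z\in\C.
\end{equation}
In particular, $\cE(\nu_n)=-\frac12\int V_n^\alpha\,\dd\nu_n$ is finite for every
$n$.

\section{The variational formula}

We now prove \eqref{EqVariational}, together with a bound on the effect of
enlarging the noise.

\begin{prop}\label{PropVariational}
Identity \eqref{EqVariational} holds. Its left side $L(s)$ satisfies
$0\leq L(s')-L(s)\leq n\log(s'/s)$ for $s'>s>0$.
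\end{prop}

\begin{proof}
Both sides depend continuously on the $\lambda_i$, so we may take these to be
distinct and positive. Let $p_s(\lambda,\cdot)$ be the density of
$|\sqrt\lambda+\sqrt s\,\mathsf G|^2$, and let $P_s$ be the associated semigroup.
Its generator is $f\mapsto(xf')'$, and $p_s(\lambda,0)=s^{-1}\ee^{-\lambda/s}$.
The squared singular values of $\mathbf B+\sqrt s\,\mathbf G$ have joint density
\[
 \frac1{n!}\frac{\Delta(x)}{\Delta(\lambda)}\det[p_s(\lambda_i,x_j)]_{i,j=1}^n,
\]
where $\Delta$ is the Vandermonde determinant \cite{KO}. By Andr\'eief's
identity, for $\varepsilon>0$,
\[
 \E\bigl|\det(\mathbf B+\sqrt s\,\mathbf G)\bigr|^{2\varepsilon}
 =\frac1{\Delta(\lambda)}
 \det\bigl[(P_sx^{k+\varepsilon})(\lambda_i)\bigr]_{1\leq i\leq n,\ 0\leq k<n}.
\]
We have
$\partial_sP_sx^{k+\varepsilon}=(k+\varepsilon)^2P_sx^{k+\varepsilon-1}$. For
$k\geq1$ this is a multiple of the preceding column, so only the column $k=0$
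contributes to the $s$-derivative of the determinant. Integrate this derivative
in $s$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Since
$\varepsilon(P_sx^{\varepsilon-1})(\lambda_i)\to p_s(\lambda_i,0)$ boundedly on
bounded $s$-intervals, we obtain
\[
 L'(s)=\frac{\det\bigl[p_s(\lambda_i,0),(P_sx)(\lambda_i),\ldots,
 (P_sx^{n-1})(\lambda_i)\bigr]}
 {\det\bigl[1,(P_sx)(\lambda_i),\ldots,(P_sx^{n-1})(\lambda_i)\bigr]}.
\]
The denominator equals $\Delta(\lambda)$ because $P_sx^k$ is monic of degree $k$.

By Cramer's rule, $L'(s)=(P_s^{-1}I)(0)$, where $I$ is the polynomial of degree
less than $n$ which interpolates $s^{-1}\ee^{-x/s}$ at the $\lambda_i$. On
monomials,
\[
 (P_s^{-1}x^k)(0)=k!(-s)^k=\frac1s\int_0^\infty(-u)^k\ee^{-u/s}\,\dd u .
\]
Put $\mathsf S(u)=\sum_i\mathsf E_i/(\lambda_i+u)$. Lagrange's formula and the
tail formula for a sum of exponential variables with distinct rates give
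\[
 L'(s)=\frac1{s^2}\int_0^\infty\sum_i\ee^{-(\lambda_i+u)/s}
 \prod_{j\neq i}\frac{\lambda_j+u}{\lambda_j-\lambda_i}\,\dd u
 =\frac1{s^2}\int_0^\infty\Prob\bigl(\mathsf S(u)>1/s\bigr)\,\dd u .
\]
Since $\mathsf S(u)\leq u^{-1}\sum_i\mathsf E_i$, this lies in $[0,n/s]$.
Integration in $s$ yields
\[
 L(s)=\sum_i\log\lambda_i+\E\int_0^\infty\bigl(\mathsf S(u)-1/s\bigr)_+\dd u .
\]
The function in braces in \eqref{EqVariational} is concave, with derivative
$\mathsf S(u)-1/s$. Its supremum is therefore its value at zero plus the last
integral.
\end{proof}

\section{Entries with a Gaussian component}

In this section $0<t\leq1/2$ and $\theta=1-t$. The variable $\mathsf A$ is
centred, has variance $\theta$, and satisfies $|\mathsf A|\leq R$. Multiplicative
constants may depend on $R$. Let $\mathbf A$ have independent entries distributed
as $\mathsf A/\sqrt n$, and put $\mathbf Q=(\mathbf A-z)(\mathbf A-z)^*$ for
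$|z|\leq5$. By the usual net argument there is $L=L(R)$ with
$\Prob(\|\mathbf Q\|>L)\leq C\ee^{-n}$.

A family of laws of $\mathsf A$, indexed by $s$ in an interval, is called
\emph{$d$-affine} if its mixed moments of order two are constant and those of
order at most $d$ are affine in $s$.

\subsection{Linear statistics of singular values}

The next lemma will be used to average \eqref{EqVariational} over
$\mathbf B=\mathbf A-z$. For $h\in C_c^\infty(\R)$, write
$\Xi(h)\defeq\Tr h(\mathbf Q)-n\int h\,\dd\varsigma$.

\begin{lem}\label{LemLinear}
For all $m,J\geq1$,
\[
 \E\prod_{i=1}^m\Xi(h_i)=\sum_{j=0}^{J-1}n^{-j/2}\Gamma_j(z;h_1,\ldots,h_m)
 +O\Bigl(n^{-J/2}\prod_i\|h_i\|_{C^k}\Bigr).
\]
The multilinear forms $\Gamma_j$ and the form $\int h\,\dd\varsigma$ are smooth
in $z$. They and their $z$-derivatives are bounded in terms of $C^k$ norms, where
$k$ depends only on $m$, $J$, and the order of the derivative. Along a
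$(j+2m+2)$-affine family, $\Gamma_j$ is a polynomial in $s$ of degree at most
$j+2m$. Finally, there is an absolute $k_0$ such that, for every
$\varepsilon>0$, $|\Xi(h)|\leq n^\varepsilon\|h\|_{C^{k_0}}$ w.o.p.
\end{lem}

\begin{proof}
We follow the method of \cite{CGTV}. Let $T_d$ be the Chebyshev polynomials of
$[0,L]$, and put $N=2(m+d_1+\cdots+d_m)$. Expand
$\E\prod_in^{-1}\Tr T_{d_i}(\mathbf Q)$ over families of $m$ closed walks. A
pattern with $v$ vertices and $e$ steps contributes
$n^{-m-e/2}n(n-1)\cdots(n-v+1)$ times a product of moments of $\mathsf A$ and a
polynomial in $z,\bar z$. It vanishes unless each entry that it uses has
multiplicity at least two. The number of distinct entries is at least $v-m$, so
\[
 2m+e-2v\geq\sum_{\text{distinct entries}}(\text{multiplicity}-2)\geq0 .
\]
The expectation is therefore $\mathcal P(n^{-1/2})$, where $\mathcal P(y)$ is a
polynomial of degree at most $N$ in $y$, and also in $(z,\bar z)$. Each term in
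the coefficient of $y^j$ contains at most $j$ moments of order above two, and
none of order above $j+2$. If $m=1$, the coefficient of $y$ vanishes, because it
would require a closed walk of odd length on a tree.

We have $|T_d|\leq1$ on $[0,L]$, and always $\|T_d(\mathbf Q)\|\leq(Cn)^d$. Hence
$|\mathcal P(n^{-1/2})|\leq2$ for $n\geq C_0N^2$, where $C_0$ is a large integer.
These points $n^{-1/2}$ are $(y_0^3/2)$-dense in $[0,y_0]$, where
$y_0=(C_0N^2)^{-1/2}$. On this interval, Markov's inequality
$\|\mathcal P'\|_\infty\leq2N^2y_0^{-1}\|\mathcal P\|_\infty$ gives first
$\|\mathcal P\|_\infty\leq4$ and then
\[
 \|\mathcal P^{(j)}\|_\infty\leq4(CN^3)^j .
\]
Markov's inequality in $z$ bounds every $z$-derivative of $\mathcal P^{(j)}$ by a
power of $N$ as well.

The Chebyshev coefficients of $h_i$ are $O((1+d)^{-k}\|h_i\|_{C^k})$. Truncate
these series at degree $n^{1/4}$, apply Taylor's formula to each $\mathcal P$,
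and sum. This expands $\E\prod_in^{-1}\Tr h_i(\mathbf Q)$ to every order, with
coefficients of the stated kind. For $m=1$, the leading coefficient is
$\int h\,\dd\varsigma$ and the next one vanishes, so
$\E\,\Xi(h)=O(\|h\|_{C^{k_0}})$.

Centring and multiplying by $n^m$ gives the required expansion, except that
positive powers of $n$ might occur. On $[-\sqrt L,\sqrt L]$, the function
$h(x^2)$ is a difference of convex functions with Lipschitz constants
$O(\|h\|_{C^2})$. Talagrand's inequality, applied to traces of functions of
$\mathbf H$ as in \cite{GZ}, therefore shows that $\Xi(h)-\E\,\Xi(h)$ has
sub-Gaussian tails on the scale $\|h\|_{C^2}$, up to an event of probability
$C\ee^{-n}$. This excludes positive powers and proves the last assertion.
\end{proof}

\subsection{Expansion of the potential}

We can now prove Theorem~\ref{ThmPotential} for the law of
$\mathsf A+\sqrt t\,\mathsf G$, with $\mathsf G$ independent of $\mathsf A$. The
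final extrapolation requires that we let $t$ tend slowly to zero.

\begin{prop}\label{PropDivisible}
Let $\beta$ be the law of $\mathsf A+\sqrt t\,\mathsf G$. There are profiles
$f_j$, depending on this law and with $b_2$ given by \eqref{EqB2}, which have the
following properties. For each $J\geq2$ there is $\delta>0$, depending only on
$J$, such that
\[
 V_n^\beta=V_\omega+\sum_{j=2}^Jn^{-j/2}f_j[n]+O(n^{-J/2-1/4}),
\]
uniformly in $|z|\leq5$, $n^{-\delta}\leq t\leq1/2$, and the law of $\mathsf A$.
There is also $d$, depending only on $J$, such that for fixed $t$ the profiles
$f_2,\ldots,f_J$ are polynomials in $s$ of degree at most $d$ along every
$d$-affine family.
\end{prop}

\begin{proof}
Call a quantity \emph{tame} if it is $O(n^{C\delta})$ with $C$ depending only on
$J$. Fixed powers of $1/t$ are tame. It suffices to obtain an error which is a
tame multiple of $n^{-(J+1)/2}$, and then to take $\delta$ small.

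\emph{The deterministic maximiser.} Put $u_0=t^2(1-r)$ and
$u_1=\max\{u_0,0\}$. If $r\leq1-t/2$, then $u_0\geq t^3/2$. Otherwise (F1) and
(F2) give a spectral gap of order at least $t^3$. Thus, with $\kappa=ct^3$ and
$c$ small, w.o.p.
\begin{equation}\label{EqGap}
 3\kappa\leq\mathbf Q+u_1\leq L+1,
\end{equation}
and the same bounds hold for $\lambda+u_1$ with $\lambda\in\supp\varsigma$.

By \eqref{EqCubic}, $g(0+)=1/(r-\theta)_+$. Also $-g'$ is bounded below on
bounded sets. It follows that, for $r\leq r_*\defeq1+c't^5$ with $c'$ small, $g$
takes the value $1/t$ at a point $u\geq-\kappa$, and \eqref{EqCubic} identifies
this point as $u_0$. For such $r$, write
\[
 g_p=\int(\lambda+u_0)^{-p}\,\varsigma(\dd\lambda),
 \qquad
 \Tr(\mathbf Q+u_0)^{-p}=ng_p+\Xi_p .
\]
Then $g_1=1/t$ and $g_2\geq c$. Differentiating \eqref{EqCubic} gives
$g_2=t^{-4}$ when $r=1$.

Choose a compactly supported smooth function which equals $\log$ on
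$[\kappa,L+2]$ and whose derivatives are bounded by powers of $1/t$. On
\eqref{EqGap}, this function and its derivatives represent
$\log\det(\mathbf Q+u_1)$ and the $\Xi_p$ by statistics to which
Lemma~\ref{LemLinear} applies. We restrict to the overwhelming event on which
\eqref{EqGap} holds and the finitely many centred statistics used below are tame.
By Lemma~\ref{LemPivot} and the Cauchy--Schwarz inequality, this has a negligible
effect on $V_n^\beta$.

\emph{Reduction to the neighbourhood of $u_0$.} By \eqref{EqVariational} with
$s=t/n$, we have $V_n^\beta=\E\sup_{u>0}\Phi(u)$, where
\[
 \Phi(u)=\frac1n\sum_i\mathsf E_i\log(\lambda_i+u)-\frac ut
\]
and the $\lambda_i$ are the eigenvalues of $\mathbf Q$. By concavity,
\begin{equation}\label{EqSplit}
 \sup_{u>0}\Phi(u)=\Phi(u_1)+\int_{u_1}^\infty(\Phi')_+\,\dd u
 +\int_0^{u_1}(-\Phi')_+\,\dd u .
\end{equation}
Lemma~\ref{LemLinear} expands the mean of $\Phi(u_1)$ in the powers
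$1,n^{-1},n^{-3/2},\ldots$. The coefficients are continuous, and smooth on either
side of the unit circle.

The two integrals in \eqref{EqSplit} have tame second moments. If $r\geq r_*$,
then $g(0)-1/t\leq-ct^3$. Bernstein's inequality then gives $\Phi'(0)<0$ w.o.p.,
so the integrals have negligible mean. For $r\leq r_*$, put
\[
 x=\sqrt n\,(r-1),\qquad \mathsf Z_y=\sqrt n\,\Phi'(u_0+y/\sqrt n).
\]
The sum of the two integrals is
\begin{equation}\label{EqRemainder}
 \frac1n\int_{t^2x}^\infty\bigl(\sgn(y)\mathsf Z_y\bigr)_+\,\dd y .
\end{equation}
Let $Y=n^\delta/\kappa$ and $|y|\leq Y$. Given $\mathbf A$, the variable
$\mathsf Z_y$ has mean $-g_2y+o(1)$, and the weights of the $\mathsf E_i$ in it
are at most $1/(\kappa\sqrt n)$. By Bernstein's inequality, w.o.p.\
$\mathsf Z_y$ is tame and $\mathsf Z_Y<0<\mathsf Z_{-Y}$. Since $\mathsf Z_y$
decreases in $y$, the range $|y|>Y$ contributes negligibly to the mean of
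\eqref{EqRemainder}.

\emph{The Edgeworth expansion.} Put
$F(y)=\sum_i\log(\lambda_i+u_0+y/\sqrt n)-\sqrt n\,y/t$. Then
\[
 \E\bigl[\ee^{\ii\xi\mathsf Z_y}\mid\mathbf A\bigr]=\ee^{F(y)-F(y-\ii\xi)} .
\]
The modulus is at most $(1+c\xi^2/n)^{-n/2}$, whose integral over
$|\xi|>n^\delta$ is negligible. For tame complex $y$,
\[
 F(y)-F(0)=-\frac{g_2y^2}2+\sum_{j=1}^J(-1)^{j-1}n^{-j/2}
 \Bigl(\frac{\Xi_jy^j}j+\frac{g_{j+2}y^{j+2}}{j+2}\Bigr),
\]
up to a tame multiple of $n^{-(J+1)/2}$. With an error of the same size, the
conditional characteristic function for $|\xi|\leq n^\delta$ is therefore
\[
 \ee^{-\ii g_2y\xi-g_2\xi^2/2}\Bigl(1+\sum_{j=1}^Jn^{-j/2}Q_j\Bigr),
\]
where the $Q_j$ are universal polynomials in $y$, $\ii\xi$, the $g_p$, and the
$\Xi_p$.

Average over $\mathbf A$ by Lemma~\ref{LemLinear}, collect powers of $n$, and
invert the Fourier transform. This expands the density of $\mathsf Z_y$ uniformly
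in its argument $\zeta$. Each term is the normal density of mean $-g_2y$ and
variance $g_2$, multiplied by a polynomial in $(y,\zeta)$ whose coefficients are
smooth in $z$ with tame derivatives. Only a tame range of $\zeta$ contributes, so
we may integrate against $(\sgn(y)\zeta)_+$. Up to a tame multiple of
$n^{-(J+1)/2}$, we obtain
\[
 \E\bigl(\sgn(y)\mathsf Z_y\bigr)_+=\sum_{j=0}^Jn^{-j/2}\Lambda_j(z,y),
 \qquad
 \Lambda_0=\E\bigl(\sqrt{g_2}\,\mathsf N-g_2|y|\bigr)_+ .
\]
Each $\Lambda_j$ is smooth on either side of $y=0$. It and its derivatives are
bounded by tame multiples of $\ee^{-cy^2}$, because
$(\zeta+g_2y)^2\geq\zeta^2+g_2^2y^2$ when $\zeta y\geq0$.

\emph{The profiles.} Write
\[
 \int_{t^2x}^\infty\Lambda_j(z,y)\,\dd y
 =\1_{\{x<0\}}\int_\R\Lambda_j(z,y)\,\dd y+\Psi_j(z,x).
\]
The jumps of the two terms cancel. The function $\Psi_j$ and its derivatives are
bounded by tame multiples of $\ee^{-ct^4x^2}$. At fixed $\arg z$ and $x$, expand
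$\Psi_j$ about $r=1$ in powers of $r-1=x/\sqrt n$. All terms except the first
vanish at $x=0$, and all are negligible for $r\geq r_*$. Collecting powers of $n$
in \eqref{EqSplit} now gives an expansion in profiles on the whole disk
$|z|\leq5$.

There is no term of order $n^{-1/2}$. The term of order one is $V_\omega$, by the
circular law \cite{TV08} for fixed $\beta$ and the uniform bound on the second
moments of the spectral distributions. Since $g_2=t^{-4}$ on the unit circle,
\[
 b_2(\varphi,x)=\Psi_0(\ee^{\ii\varphi},x)
 =\sgn(x)\int_{|x|}^\infty\E(\mathsf N-y)_+\,\dd y,
\]
which is \eqref{EqB2}. Finally, $f_2,\ldots,f_J$ are obtained by affine
operations, depending only on $t$, from forms $\Gamma_j$ whose indices $j,m$ are
bounded in terms of $J$. The last assertion therefore follows from
Lemma~\ref{LemLinear}.
\end{proof}

\section{Comparison of entry laws}

Call a family of centred laws \emph{admissible} if the variances lie in $[1,2]$,
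$\sup|\E\mathsf X^2|<1$, and each absolute moment is bounded on the family. All
estimates in this section are uniform over such a family. Fix
$0<\varepsilon\leq1/10$, and let $z$ belong to
\[
 \mathscr D_\varepsilon\defeq\{z\in\C:r\leq1+n^{-1/2+\varepsilon}\}.
\]

\subsection{The kernel of all but a few rows}

Let $I\subset\{1,\ldots,n\}$ have fixed cardinality $k$, and let $\mathbf Y$ be
$\mathbf M_n-\sqrt n\,z$ with the rows in $I$ deleted. We first show that its
kernel is delocalised. The diagonal shift makes the bound weaker on $I$.

\begin{lem}\label{LemDeloc}
W.o.p., every unit vector $v\in\ker\mathbf Y$ satisfies
\[
 |v_j|^2\leq Cn^{-1+\varepsilon}\quad(j\notin I),
 \qquad
 |v_j|^2\leq Cn^{-1/2+\varepsilon}\quad(j\in I).
\]
\end{lem}

\begin{proof}
Normalising the variance only decreases $|z|$, so we assume that it is one. In
(F4), choose $\eta$ such that $n\eta\rho=n^\varepsilon$. We have
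$\eta/\rho\leq C(\eta^{2/3}+(r-1)_+)$ and
$\eta^2=n^{\varepsilon-1}\eta/\rho$. Hence
$\eta/\rho\leq Cn^{-1/2+\varepsilon}$. With $\varepsilon'=\varepsilon/4$, the
error in (F4) is $n^{-\varepsilon/4}\rho$.

The vector $(0,v)$ is annihilated by the minor of $\mathbf H$ with the indices
$I$ removed. Put $j'=n+j$. The spectral theorem for this minor and the Schur
complement formula give
\[
 |v_j|^2\leq\eta\,\bigl|\mathbf R_{j'j'}
 -\mathbf R_{j'I}(\mathbf R_{II})^{-1}\mathbf R_{Ij'}\bigr| .
\]
By (F4), $|\mathbf R_{j'j'}|\leq2\rho$ and
$\|(\mathbf R_{II})^{-1}\|\leq2/\rho$. The entries of $\mathbf R_{j'I}$ and
$\mathbf R_{Ij'}$ are $O(\rho)$ if $j\notin I$, and $O(1)$ otherwise. The right
side is thus $O(\eta\rho)$ in the first case and $O(\eta/\rho)$ in the second.
\end{proof}

Put $\widehat\alpha(\zeta)=\E\,\ee^{\ii\re(\zeta\mathsf X)}$ and
\[
 q(v)\defeq\sum_{j=1}^n\bigl(1-|\widehat\alpha(v_j)|^2\bigr),
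 \qquad\text{so that}\qquad
 \prod_j|\widehat\alpha(v_j)|\leq\ee^{-q(v)/2}.
\]
The next lemma shows that the projection of a fresh row onto the kernel has a
rapidly decaying characteristic function. It takes the place of any smoothness
assumption on $\alpha$.

\begin{lem}\label{LemArithmetic}
There is $c_0>0$ such that, for every fixed $B$, w.o.p.\ all
$v\in\ker\mathbf Y$ with $\|v\|\leq n^B$ satisfy
$q(v)\geq\min\{c_0\|v\|^2,n^{1/10}\}$.
\end{lem}

\begin{proof}
By admissibility we can choose $c_0$ with
$1-|\widehat\alpha(\zeta)|^2\geq c_0|\zeta|^2$ for $|\zeta|\leq c_0$. If
$\mathsf X'$ is an independent copy of $\mathsf X$, then $\sqrt{2q(v)}$ is the
$L^2$ norm of the vector $(\ee^{\ii\re(v_j(\mathsf X-\mathsf X'))}-1)_j$. Hence
$\sqrt q$ is even and subadditive. Put $T=n^{1/10}$, and work on the event that
Lemma~\ref{LemDeloc} holds and $\|\mathbf Y\|\leq C\sqrt n$. Kernel vectors with
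$\|v\|\leq n^{1/6}$ then have all coordinates below $c_0$, so they satisfy
$q(v)\geq c_0\|v\|^2$.

Suppose that the conclusion fails. Among kernel vectors with
$\|v\|\geq n^{1/6}$ and $q(v)\leq T$, choose one of least norm. For some
$\varrho=2^in^{1/6}\leq n^B$ with $i\geq0$, it belongs to the deterministic set
$S_\varrho$ of all $v\in\C^n$ such that
\[
 \varrho\leq\|v\|\leq2\varrho,\qquad q(v)\leq T,\qquad
 q(\xi v)\geq\min\{c_0\varrho^2|\xi|^2,T\}\quad(|\xi|<1).
\]
Partition $\C^n=\R^{2n}$ into cubes of side $c_0/2$, and fix one point of
$S_\varrho$ in each cube that meets it. By comparing volumes, there are at most
$(C+C\varrho^2/n)^n$ such points. The point $v_0$ in the cube of $v$ satisfies
\[
 c_0\|v-v_0\|^2\leq q(v-v_0)\leq4T,
\]
and consequently $\|\mathbf Yv_0\|^2\leq CnT$.

For fixed $v_0\in S_\varrho$, the coordinates of $\mathbf Yv_0$ are independent,
and Fourier inversion gives
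\[
 \E\,\ee^{-|(\mathbf Yv_0)_i|^2/T}
 \leq\frac T{4\pi}\int_\C\ee^{-T|\xi|^2/4-q(\xi v_0)/2}\,\dd^2\xi
 \leq\frac{CT}{\varrho^2}.
\]
Thus $\Prob(\|\mathbf Yv_0\|^2\leq CnT)\leq\ee^{Cn}(CT/\varrho^2)^{n-k}$. The
union bound over $v_0$ is at most
\[
 \varrho^{2k}\bigl(CT(\varrho^{-2}+n^{-1})\bigr)^n\leq n^{2Bk}(Cn^{-1/5})^n,
\]
and there are $O(\log n)$ values of $\varrho$.
\end{proof}

\subsection{Derivatives along a segment of laws}

The following estimate will serve both for moment matching and for
extrapolation. Fix $B\geq1$, put $\sigma=n^{-B}$, and write $\widetilde\alpha$
for the convolution of $\alpha$ with the law of $\sigma\mathsf G$.

\begin{prop}\label{PropComparison}
Let $\alpha_0,\alpha_1$ be laws of unit variance from an admissible family, whose
mixed moments agree up to order $K\geq3$. Put
$\alpha_s=(1-s)\alpha_0+s\alpha_1$. For every $p\geq1$, uniformly in
$0\leq s\leq1$ and $z\in\mathscr D_\varepsilon$,
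\[
 \bigl|\partial_s^pV_n^{\widetilde\alpha_s}(z)\bigr|
 \leq C\bigl(n^{-(K-3)/4+(K+1)\varepsilon/2}\bigr)^p .
\]
\end{prop}

\begin{proof}
The quantity $n\,\partial_s^pV_n^{\widetilde\alpha_s}$ is a sum over $p$-tuples
of distinct marked positions $(i_l,j_l)$. Each term is the integral of
$\log|\det(\mathbf M_n-\sqrt n\,z)|^2$ against
$\widetilde\alpha_1-\widetilde\alpha_0$ at the marked positions and
$\widetilde\alpha_s$ elsewhere. Fix a term, put $I=\{i_1,\ldots,i_p\}$ and
$k=|I|$, and condition on $\mathbf Y$. The preceding lemmas apply to $\mathbf Y$
with entry law $\widetilde\alpha_s$, and $\mathbf Y$ has full rank almost surely.

Let the columns of the $n\times k$ matrix $\mathbf U$ be an orthonormal basis of
$\ker\mathbf Y$. Denote its $j$th row by $\mathbf U_j$, and use the subscript $I$
for the rows in $I$. Then
\[
 |\det(\mathbf M_n-\sqrt n\,z)|^2
 =\det(\mathbf Y\mathbf Y^*)\,|\det(\mathbf Z-\sqrt n\,z\mathbf U_I)|^2,
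 \qquad \mathbf Z=(\mathbf M_n)_I\mathbf U .
\]
Let $\tau$ be the signed distribution of $\mathbf Z$ on $\C^{k\times k}$. It has
total mass zero, so the first factor does not contribute. It is a signed sum of
$2^p$ probability laws. Each of these has bounded moments of every order and
contains an independent $k\times k$ summand $\sigma\mathbf G$. By
Lemma~\ref{LemPivot}, the function
\[
 \ell(\mathbf Z)=\log|\det(\mathbf Z-\sqrt n\,z\mathbf U_I)|^2
\]
has $L^2$ norm $O(\log n)$ under each of them, whatever $\mathbf Y$ is. At
negligible cost, we may therefore assume the conclusions of
Lemmas~\ref{LemDeloc} and~\ref{LemArithmetic}, and restrict the entries of
$\mathbf Z$ to the disk of radius $n^{1/(4k^2)}$.

Consider the Fourier transform of $\tau$ at $\xi=(\xi_i)_{i\in I}$, where
$\xi_i\in\C^k$. It is a product over positions $(i,j)$ of characteristic
functions, or differences of them, evaluated at $(\mathbf U\xi_i)_j$. By moment
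matching, a marked factor is $O(|(\mathbf U\xi_i)_j|^{K+1})$. Hence
\[
 |\widehat\tau(\xi)|\leq C\|\xi\|^{p(K+1)}
 \exp\Bigl(-\frac12\sum_{i\in I}q(\mathbf U\xi_i)\Bigr)
 \prod_{l=1}^p\|\mathbf U_{j_l}\|^{K+1}.
\]
Use this bound and Lemma~\ref{LemArithmetic} for $\|\xi\|\leq n^{B+1}$, and use
$|\widehat\tau(\xi)|\leq2^p\ee^{-\sigma^2\|\xi\|^2/4}$ otherwise. Up to a
negligible error, the density of $\tau$ is then bounded by
$C\prod_l\|\mathbf U_{j_l}\|^{K+1}$.

Our polydisk has volume $O(n^{1/2})$. By Lemma~\ref{LemPivot} for uniformly
distributed entries, the Lebesgue integral of $|\ell|$ over it is
$O(n^{1/2}\log n)$. This factor is absorbed by the normalisation $1/n$. There are
$n^p$ choices of the rows $i_l$. For each choice, the bounds of
Lemma~\ref{LemDeloc} for $\|\mathbf U_j\|^{K+1}$ sum over $j$ to at most
\[
 Cn^{(K+1)\varepsilon/2}\bigl(n^{1-(K+1)/2}+n^{-(K+1)/4}\bigr)
 \leq Cn^{(K+1)\varepsilon/2-(K+1)/4},
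\]
since $K\geq3$. The claim follows.
\end{proof}

\section{Proofs of the main results}

\subsection{The potential}

We begin by placing $\alpha$ at the end of a segment whose other points can be
matched with the laws of Proposition~\ref{PropDivisible}.

\begin{lem}\label{LemMoments}
Let $\alpha$ satisfy {\rm(A)}. There is a compactly supported law $\alpha_1$,
with the same mixed moments up to order three, such that
$\alpha_s=(1-s)\alpha+s\alpha_1$ has the following property. For every $K\geq3$
there are $R<\infty$ and $0<c\leq1/2$ such that, whenever $0<s\leq1$ and
$0<t\leq cs$, the moments of $\alpha_s$ up to order $K$ are those of the law
$\beta_{s,t}$ of some $\mathsf A+\sqrt t\,\mathsf G$ with $|\mathsf A|\leq R$.
\end{lem}

\begin{proof}
Let $\mathcal M_K$ be the convex set of vectors of moments of orders
$1,\ldots,K$ of finitely supported laws on $\R^2$. The mean of a random vector
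lies in the convex hull of its range, so $\mathcal M_K$ contains the moment
vector of every law with $K$ moments. If that vector is not interior, a
supporting hyperplane gives a nonzero nonnegative polynomial of degree at most
$K$ which vanishes on the support of the law.

For $K=3$, such a polynomial has degree at most two, and its zeros lie on a line.
By (A), the vector of $\alpha$ is therefore interior to $\mathcal M_3$. It is
thus also the vector of a mixture $\alpha_1$ of a finitely supported law and
$\omega$, in which $\omega$ has small positive weight. The support of $\alpha_1$
contains a disk, so its vector is interior to every $\mathcal M_K$.

Choose a finite set whose polytope of moment vectors contains the vector of
$\alpha$ and a ball around that of $\alpha_1$. By convexity, the polytope
contains a ball of radius $c's$ around the vector of $\alpha_s$. Convolution with
$\sqrt t\,\mathsf G$ acts on moment vectors by an invertible affine map, whose
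inverse moves bounded vectors by $O(t)$. For $t\leq cs$ we can therefore take
$\mathsf A$ supported on our finite set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPotential}]
Fix $J$, and take $\delta$ and $d$ from Proposition~\ref{PropDivisible}. Choose
integers $K,p$ and then $\varepsilon>0$ with
\[
 K\geq\max\{d,4J+7\},\qquad p>\max\{d,4J/\delta\},\qquad
 \varepsilon\leq\min\{\delta/8,1/(K+1)\}.
\]
The laws $\alpha_s$ and $\beta_{s,t}$ of Lemma~\ref{LemMoments} form an
admissible family.

First choose $B$ so large that, for $|z|\leq5$ and $t\geq n^{-\delta}$,
\begin{equation}\label{EqRegularise}
 V_n^{\widetilde\alpha}-V_n^\alpha=O(n^{-J}),
 \qquad
 V_n^{\widetilde\beta_{s,t}}-V_n^{\beta_{s,t}}=O(n^{-J}).
\end{equation}
The second difference is at most $\sigma^2/t$ by
Proposition~\ref{PropVariational}. For the first, suppose that the event in (F5)
holds and that $\|\mathbf G\|\leq n$. Adding $\sigma\mathbf G$ then changes the
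normalised log-determinant by $O(\sigma n^{D'+1})$. By Lemma~\ref{LemPivot} and
H\"older's inequality with an exponent in $(1,\gamma)$, the complementary event
contributes $O(n^{-J})$ once $D$ is large. It remains to take $B\geq D'+1+J$.

Apply Proposition~\ref{PropComparison} to the pair $(\alpha_s,\beta_{s,t})$ with
one derivative, and to the pair $(\alpha,\alpha_1)$ with three matching moments
and $p$ derivatives. With $h=n^{-\delta/2}$, we obtain on
$\mathscr D_\varepsilon$
\begin{align}
 V_n^{\widetilde\alpha_s}-V_n^{\widetilde\beta_{s,t}}&=O(n^{-J}),
 \label{EqMatch}\\
 \sum_{i=0}^p(-1)^i\binom piV_n^{\widetilde\alpha_{ih}}
 &=O(h^pn^{2p\varepsilon})=O(n^{-J}).\label{EqExtrapolate}
\end{align}
Both bounds extend to $|z|\leq5$. Indeed, by (F3), each matrix involved has all
its normalised eigenvalues in $\mathscr D_{\varepsilon/2}$ w.o.p. By
Lemma~\ref{LemPivot}, conditioning on this event changes its potential negligibly
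on $|z|\leq5$. After conditioning, the left sides are harmonic outside
$\mathscr D_{\varepsilon/2}$. They vanish at infinity because their coefficients
sum to zero, so the maximum principle applies.

Proposition~\ref{PropDivisible}, \eqref{EqRegularise}, and \eqref{EqMatch} give
\begin{equation}\label{EqSegment}
 V_n^{\widetilde\alpha_s}=V_\omega+\sum_{j=2}^Jn^{-j/2}f_j^{s,t}[n]
 +O(n^{-J/2-1/4}),
\end{equation}
uniformly for $n^{-\delta}\leq t\leq cs$. The left side does not involve $t$. By
uniqueness of profiles, $f_j^{s,t}=f_j^s$ is independent of $t$. For fixed $t$,
the laws of $\mathsf A$ form a $d$-affine family on $t/c\leq s\leq1$. Hence
$f_j^s$ is a polynomial of degree at most $d$ on each such interval, and so on
all of $(0,1]$.

Let $f_j$ be the value of this polynomial at zero. It is a profile, and $b_2$ is
still given by \eqref{EqB2}. Since $p>d$,
\[
 f_j=\sum_{i=1}^p(-1)^{i-1}\binom pif_j^{ih}.
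\]
Insert \eqref{EqSegment}, with $s=ih$ and $t=n^{-\delta}$, into the terms
$i\geq1$ of \eqref{EqExtrapolate}, and use \eqref{EqRegularise} for $i=0$. This
gives
\[
 V_n^\alpha=V_\omega+\sum_{j=2}^Jn^{-j/2}f_j[n]+O(n^{-J/2-1/4}).
\]
By uniqueness, the $f_j$ do not depend on $J$.
\end{proof}

\subsection{The energy}

We pass from the potential to the energy by Green's identity. Let
$0\leq\chi\leq1$ be smooth and radial, equal to one on $|z|\leq4$, and supported
in $|z|<5$. Suppose that, on $|z|<5$, a real function $U$ is bounded, is the
pointwise limit of its radial mollifications, and has a finite measure as its
Laplacian. Then
\begin{equation}\label{EqGreen}
 \int\chi|\nabla U|^2=-\int\chi U\,\Delta U+\frac12\int U^2\Delta\chi .
\end{equation}
Indeed, the same identity for the mollifications, with arbitrary cutoffs, shows
that $U\in H^1_{\mathrm{loc}}$. One can then test $\Delta U$ against $\chi$ times
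a mollification of $U$ and pass to the limit.

\begin{proof}[Proof of Theorem~\ref{ThmEnergy}]
Finiteness was proved in Section~\ref{SectionPreliminaries}. Put
$W=V_n^\alpha-V_\omega$ and $v_{\mathrm{circ}}=r-1-V_\omega$. Then
$\Delta W=4\pi(\nu_n-\omega)$. The function $v_{\mathrm{circ}}$ vanishes on the
unit disk, and $\Delta v_{\mathrm{circ}}=4\cdot\1_{\{r>1\}}$. Expanding $\cF$
around $\omega$ gives
\[
 \cF(\nu_n)-\frac34
 =\int\Bigl(v_{\mathrm{circ}}-\frac W2\Bigr)\,\dd(\nu_n-\omega).
\]
By \eqref{EqCrude}, the norm bound in (F2), and the moment assumption, inserting
$\chi$ in this integral has a negligible effect. Thus, by \eqref{EqGreen}, up to
a negligible error,
\begin{equation}\label{EqEnergy}
 \cF(\nu_n)-\frac34
 =\frac1{4\pi}\int W\Delta(\chi v_{\mathrm{circ}})
 +\frac1{8\pi}\int\chi|\nabla W|^2
 -\frac1{16\pi}\int W^2\Delta\chi .
\end{equation}

Let $\widetilde W=\sum_{j=2}^{2J-1}n^{-j/2}f_j[n]$. It is continuous and
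piecewise smooth, its gradient is bounded, and its Laplacian has bounded total
variation. Theorem~\ref{ThmPotential} gives $W-\widetilde W=O(n^{-J})$, so
\eqref{EqGreen} gives $\int\chi|\nabla(W-\widetilde W)|^2=O(n^{-J})$. Replacing
$W$ by $\widetilde W$ in \eqref{EqEnergy} therefore costs $O(n^{-J/2})$.

After this replacement, the right side is a finite sum of powers of $n^{-1/2}$
multiplied by constants or by integrals
\[
 \int a(z)\,b\bigl(\arg z,\sqrt n\,(r-1)\bigr)\,\dd^2z,
\]
where $a$ is smooth on either side of the circle and $b$ decays rapidly.
Substituting $r=1+x/\sqrt n$ and using Taylor's formula for $a$ expands each such
integral to every order. This proves that the expansion exists.

We now identify its leading term. For fixed $r>1$, the circular mean of $W$ is
$\int\log^+(|\zeta|^2/r)\,\nu_n(\dd\zeta)$, which is negligible by (F3). Every
$a_j$ therefore has zero circular mean outside the unit disk, and does not
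contribute to the first integral in \eqref{EqEnergy}. We have
$\dd^2z=\frac12\,\dd r\,\dd\varphi$ and $|\nabla r|^2=4r$, so
\[
 \cF(\nu_n)-\frac34
 =n^{-3/2}\Bigl(\int_0^\infty b_2\,\dd x
 +\frac12\int_{\R\setminus\{0\}}(\partial_xb_2)^2\,\dd x\Bigr)+O(n^{-2}).
\]
Put $\psi(x)=\E(\mathsf N-x)_+$. Then $\partial_xb_2=-\psi(|x|)$ for $x\neq0$,
and $\psi(-x)=\psi(x)+x$. With $\mathsf N'$ an independent copy of $\mathsf N$,
the bracket equals
\[
 \int_0^\infty\bigl(x\psi+\psi^2\bigr)\dd x
 =\frac12\int_\R\psi(x)\psi(-x)\,\dd x
 =\frac1{12}\E\bigl[(\mathsf N-\mathsf N')_+^3\bigr]
 =\frac1{3\sqrt\pi}.
\]
This agrees with the exact Ginibre formula of \cite[Theorem~1.2]{CDY}.

Finally, take $J=2k+4$. The $k$th forward difference of $\cF(\nu_n)$ is then
\[
 (-1)^k\frac{\Gamma(k+3/2)}{3\sqrt\pi\,\Gamma(3/2)}\,n^{-k-3/2}+O(n^{-k-2}),
\]
where $\Gamma$ is Euler's function. This proves the remaining assertions.
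\end{proof}

\subsection{The threshold and the concentration assumption}

Both parts of Proposition~\ref{PropSharp} come from configurations in which all
entries are nearly equal, as in \cite{Assiotis}. Write $\mathbf J_n$ for the
all-ones matrix.

\begin{proof}[Proof of Proposition~\ref{PropSharp}]
(i) Let $\mathsf X_0$ be a centred real Bernoulli variable of unit variance whose
more likely value has probability $\mathfrak q$. The law of
$(\mathsf X_0+\varepsilon\mathsf G)/\sqrt{1+\varepsilon^2}$ satisfies (A) and
(B). For $n\geq2$, the squared atom masses of the spectral distribution of
$\mathbf J_n$ sum to $\kappa_n=(1-1/n)^2+1/n^2$. We claim that
\[
 \mathfrak q^{2n^2}\kappa_n
 \leq\liminf_{\varepsilon\downarrow0}\frac{\cF(\nu_n)}{\log(1/\varepsilon)}
 \leq\limsup_{\varepsilon\downarrow0}\frac{\cF(\nu_n)}{\log(1/\varepsilon)}
 \leq\mathfrak q^{n^2}\kappa_n+1-\mathfrak q^{n^2}.
\]
The argument of \cite[Section~4.1]{Assiotis}, which holds for all $n$ and
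$\mathfrak q$, bounds the upper limit by the sum of the squared atom masses at
$\varepsilon=0$. Convexity of this sum gives the last inequality. For the first,
suppose that all Bernoulli entries take their likely value and that
$\|\mathbf G\|\leq R$. The matrix is then within $O(\varepsilon)$ of a nonzero
multiple of the normal matrix $\mathbf J_n$. Its eigenvalues form two clusters of
radius $O(\varepsilon)$, with sizes $n-1$ and $1$. Apply
\cite[Lemma~2.2]{Assiotis}, let $\varepsilon\downarrow0$, and then let
$R\to\infty$.

Since $\kappa_2<\cdots<\kappa_N$, it suffices to take $\mathfrak q$ close to one
and then $\varepsilon$ small.

(ii) If all entries lie within $\varepsilon$ of $a$, then
$\mathbf M_n/\sqrt n$ is within $\sqrt n\,\varepsilon$ of the normal matrix
$a\mathbf J_n/\sqrt n$. Its eigenvalues therefore lie in two closed disks of
radius $\sqrt n\,\varepsilon$. One of these has $\nu_n$-mass at least
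$\frac12\Prob(|\mathsf X-a|\leq\varepsilon)^{n^2}$. For small $\varepsilon$,
\cite[Lemma~2.2]{Assiotis} gives
\[
 \cF(\nu_n)\geq\frac14\,\Prob(|\mathsf X-a|\leq\varepsilon)^{2n^2}
 \log\frac1{4\sqrt n\,\varepsilon}.
\]
Thus the bound in (B) holds with $\gamma=1/(2n^2)$.
\end{proof}

\end{document}
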